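# Online Scheduling for General Target Functions on Identical Machines and for $\ell_p$-Norms on Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs arrive one by one and must be scheduled irrevocably on $m$ uniformly related machines. The cost is a symmetric, convex and monotone function of the times at which the machines finish. Epstein and Tassa solved the offline preemptive problem, and we study its online counterpart.

For identical machines we give a deterministic preemptive algorithm that does not know the target function, yet keeps every load within a factor $\rho_m=1/(1-(1-1/m)^m)<e/(e-1)$ of the corresponding load in an optimal offline schedule. It is therefore $\rho_m$-competitive for all symmetric monotone norms at once. No smaller factor is possible, even for the makespan alone.

For related machines we show that the online preemptive problem is equivalent, up to a factor 2 in the loads, to maintaining a solution of a system of linear inequalities. This yields, for every $p$, a deterministic $e$-competitive preemptive algorithm for the $\ell_p$-norm. No smaller constant works for all $p$ and all speeds, even with randomization. Without preemptions we obtain the deterministic ratio $2e$ for every $\ell_p$-norm, and $4.86$ for the makespan.

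**Keywords:** Online scheduling, Preemptive scheduling, Related machines, Symmetric norms.

## 1 Introduction

We consider online scheduling with respect to a general target function. An instance consists of:

- $m$ machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$, known in advance. They are *identical* if all speeds equal 1.
- Jobs $1,2,\dots$ with weights $w_1,w_2,\dots>0$, revealed one at a time. We write $I_t=\{1,\dots,t\}$, and $w(X)$ for the total weight of a set $X$ of jobs.

Machine $M_j$ processes $s_j$ units of weight per unit of time, and at most one job at a time. A *preemptive* schedule may split a job among machines and time intervals, provided that the job never runs on two machines simultaneously. A *non-preemptive* schedule runs each job in one piece. The *load* $\lambda_j$ is the time at which $M_j$ finishes, idle periods included. A *target function* is a symmetric, convex and monotonically non-decreasing function $f$ of $\lambda=(\lambda_1,\dots,\lambda_m)$.

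**Definition 1.1** *An online algorithm fixes the entire schedule of job $t$, anywhere in $[0,\infty)$, before it learns whether there is a next job. It is $r$-competitive for $f$ if its (expected) cost on every fixed sequence is at most $r f_{opt}$, where $f_{opt}$ is the optimal offline cost.*

Unless stated otherwise, $f_{opt}$ refers to preemptive schedules.

Epstein and Tassa [11] solved the offline preemptive problem in two stages. A mathematical program determines the loads, and an algorithm that is independent of $f$ realizes them. Their second stage accepts the jobs in any order, but it needs the final loads in advance.

The online preemptive problem has been studied mainly for the makespan, $f=\max$. On identical machines, Chen, van Vliet and Woeginger [6] showed that the optimal ratio is

$$\rho_m=\frac1{1-(1-1/m)^m}\,, \tag{1}$$

and randomization does not improve it [15]. On related machines, Ebenlendr and Sgall [9] gave a randomized $e$-competitive algorithm. Ebenlendr, Jawor and Sgall [8] gave a deterministic algorithm that is optimal for all speeds. For the $\ell_p$-norm, Du, Jiang and Zhang [7] settled the case of two identical machines.

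Without preemptions, the best bounds that we know of for the makespan on related machines are $3+\sqrt8\approx5.828$ (deterministic) and $4.311$ (randomized), due to Berman, Charikar and Karpinski [4]. For the $\ell_p$-norm, the greedy algorithm is $1/(2^{1/p}-1)$-competitive against the non-preemptive optimum, even on unrelated machines [2, 5]. Im, Kell, Panigrahi and Shadloo [13] obtained the first ratio on related machines that is independent of $p$; their theorem does not specify the constant. The recent preprint [16] treats arbitrary symmetric norms in online load balancing on unrelated and related machines.

After collecting properties of optimal schedules in Section 2, we turn to identical machines in Section 3. We show that the ratio needed for the makespan suffices for all target functions simultaneously. A single deterministic preemptive algorithm guarantees $f(\lambda/\rho_m)\le f_{opt}$ for every $f$, because it approximates an optimal schedule machine by machine (Theorem 3.5).

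Section 4 develops an online version of the two-stage approach for related machines. The first stage maintains a *load plan*, which is a growing solution of a system of linear inequalities. The second stage realizes any such plan, exactly with preemptions and within a factor 2 without them. Conversely, twice the expected sorted loads of any online algorithm form a load plan (Theorems 4.4–4.6).

Section 5 gives the following explicit bounds for arbitrary speeds.

- For every $1\le p\le\infty$ there is a deterministic $e$-competitive preemptive algorithm for the $\ell_p$-norm. There is also a deterministic non-preemptive algorithm that is $2e$-competitive, even against the preemptive optimum (Theorem 5.2).
- For $1<p\le\infty$, a deterministic preemptive algorithm can stay within a factor $3.35$ of an $\ell_p$-optimal schedule on every machine (Theorem 5.3).
- For $1<p<\infty$, no randomized preemptive algorithm achieves a ratio below $e/(ep)^{1/p}$ for all speeds (Theorem 5.4). Thus $e$ is the best constant that is independent of $p$.
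- For the makespan, the deterministic non-preemptive ratio improves to $4.86$ against the non-preemptive optimum (Theorem 5.5).

The constants $\rho_m$ and $e$ are optimal for the respective classes of target functions. We do not determine the optimal ratio for an individual $p\in(1,\infty)$. For $p\le4$ the non-preemptive greedy bound quoted above is smaller than $2e$.

## 2 Properties of optimal schedules

This section restates the offline theory of [11] in the form that we need. For a set $I$ of jobs and $0\le k<m$, let $W_k=W_k(I)$ be the total weight of its $k$ largest jobs, or of all its jobs if there are fewer. Let $W_m=w(I)$. The non-increasing rearrangement of $\lambda$ is denoted by $\lambda^\downarrow$.

**Proposition 2.1** *The loads of every schedule of $I$ satisfy*

$$\sum_{j=1}^k s_j\lambda_j^\downarrow\ge W_k\,,\qquad 1\le k\le m. \tag{2}$$

*Conversely, if a non-increasing nonnegative vector $\lambda$ satisfies (2), then some preemptive schedule has loads at most $\lambda_1,\dots,\lambda_m$.*

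**Proof.** At time $u$, only machines with load greater than $u$ can be working. Hence any $k$ jobs (all jobs, if $k=m$) are processed at a total rate of at most $\sum_{j\le k}s_j\mathbf 1[\lambda^\downarrow_j>u]$. Integration over $u$ gives (2).

For the converse, decrease the loads, starting from the slowest machine, until the last inequality is an equality. This preserves the order and all of (2). Discard the machines of load zero. A non-increasing vector that satisfies (2), with equality in the last constraint, is realized by [11, Algorithm 3.1 and Theorem 3.9]. $\square$

Fix $1<p\le\infty$, let $1/p+1/q=1$, and put

$$c_j=s_j^q,\qquad C_k=c_1+\dots+c_k,\qquad C_0=0.$$

Let $\Phi_I$ be the least concave non-decreasing function on $[0,\infty)$ with $\Phi_I(C_k)\ge W_k$ for $0\le k\le m$. It vanishes at 0, equals $w(I)$ from $C_m$ on, and has a constant slope $\theta_j(I)$ on $(C_{j-1},C_j)$. Define

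$$\lambda_j^*(I)=s_j^{q-1}\theta_j(I),\qquad b_I(y)=|\{j:\theta_j(I)>y\}|\quad(y\ge0).$$

The vector $\lambda^*$ is non-increasing and satisfies (2). For identical machines it does not depend on $p$.

**Proposition 2.2**

*(i) $b_I(y)$ is the smallest maximizer of $W_k-yC_k$ over $0\le k\le m$.*

*(ii) Adding or enlarging a job decreases neither $\Phi_I$ nor any $\theta_j(I)$.*

*(iii) $\lambda^*$ is optimal for the $\ell_p$-norm, and $\|\lambda^*\|_p=\|\Phi_I'\|_{L^p(0,\infty)}$.*

*(iv) On identical machines, $\lambda^*$ is optimal for every target function.*

**Proof.** (i) Let $b=b_I(y)$. The leftmost maximizer of $\Phi_I(x)-yx$ is $C_b$. It is a vertex of the envelope, so $\Phi_I(C_b)=W_b$.

(ii) When one weight grows, possibly from zero, the increment of $W_k$ is nonnegative and non-decreasing in $k$. Hence $\Phi_I$ does not decrease, and by (i) neither does $b_I(y)$.

(iii) Let $p<\infty$. Since $(q-1)p=q$, we have $\|\lambda^*\|_p^p=\sum_jc_j\theta_j^p=\int(\Phi_I')^p$. Put $\theta_{m+1}=0$. Multiply (2) by $\theta_k^{p-1}-\theta_{k+1}^{p-1}$ and sum over $k$. Whenever this factor is positive, $W_k=\sum_{j\le k}c_j\theta_j$. Hence, by Hölder's inequality, every schedule satisfies

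$$\sum_jc_j\theta_j^p\le\sum_j\theta_j^{p-1}s_j\lambda_j^\downarrow\le\Big(\sum_jc_j\theta_j^p\Big)^{1/q}\|\lambda\|_p\,.$$

For $p=\infty$, (2) gives $\lambda_1^\downarrow\ge\max_{k\ge1}W_k/C_k=\theta_1$.

(iv) The prefix sums of $\lambda^\downarrow$ are concave in $k$ and dominate $W_k$. They therefore dominate the prefix sums of $\lambda^*$. Symmetric, convex and monotone functions respect this weak majorization order [14], so $f(\lambda^*)\le f(\lambda)$. $\square$

## 3 An optimal online algorithm for identical machines

In this section all speeds equal 1 and $\rho=\rho_m$.

### 3.1 The algorithm

The algorithm keeps the loads sorted and leaves no idle time. Each job is spread over the steps of the load staircase, as in [6]. Here, however, every machine has its own ceiling.

**Algorithm 3.1** *On the arrival of job $t$, with current loads $\lambda^{t-1}$ and with $\lambda_0^{t-1}=\infty$:*

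1. *Compute $\lambda^*(I_t)$.*
2. *For $j=1,\dots,m$, in this order, run as much as possible of the remainder of job $t$ on $M_j$, starting at time $\lambda_j^{t-1}$ and ending no later than*

$$\min\{\rho\lambda_j^*(I_t),\ \lambda_{j-1}^{t-1}\}. \tag{3}$$

The parts of the job lie in the disjoint intervals $[\lambda_j^{t-1},\lambda_{j-1}^{t-1})$, and the loads remain sorted. By Proposition 2.2(ii) and induction, (3) is at least $\lambda_j^{t-1}$, and $\lambda_j^t\le\rho\lambda_j^*(I_t)$. It remains to prove that nothing is left of the job after Step 2.

### 3.2 Analysis

Let $w_{(j)}(I)$ be the $j$th largest weight in $I$, or zero if $|I|<j$.

**Lemma 3.2** *If $y\ge\lambda_m^*(I)$, then exactly $b_I(y)$ jobs of $I$ are larger than $y$, and the other jobs weigh at most $my$ in total. Consequently,*

$$\lambda_j^*(I)=\max\{w_{(j)}(I),\lambda_m^*(I)\}. \tag{4}$$

**Proof.** Here $b=b_I(y)<m$. Proposition 2.2(i) gives $W_{b+1}-W_b\le y$ and $W_m-W_b\le(m-b)y$. If $b>0$, it also gives $W_b-W_{b-1}>y$. These inequalities prove the first statement. Thus, for $y\ge\lambda_m^*$, we have $\lambda_j^*>y$ if and only if $w_{(j)}>y$, which is (4). $\square$

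We follow the algorithm up to and including the first job that it fails to complete, if there is one. For $0\le i\le m$ let

$$E_i^t=w(I_t)-(\lambda_1^t+\dots+\lambda_i^t)$$

be the weight that is not on the first $i$ machines. Failure at step $t$ means that $E_m^t>0$.

**Lemma 3.3** *For $1\le i\le m$, either $E_i^t=E_i^{t-1}$ or*

$$E_i^t\le E_{i-1}^{t-1}+w_t-\rho\max\{\lambda_i^*(I_t),w_t\}. \tag{5}$$

**Proof.** The first alternative holds if job $t$ is completed on the first $i$ machines. Otherwise $\lambda_j^t$ equals (3) for all $j\le i$. Put $D=\rho\max\{\lambda_i^*(I_t),w_t\}$. We claim that

$$\rho\lambda_j^*(I_t)\ge\min\{D,\lambda_{j-1}^{t-1}\},\qquad j\le i.$$

This is clear if $D=\rho\lambda_i^*(I_t)$. Suppose that $D=\rho w_t$. By (4) and Proposition 2.2(ii),

$$\lambda_j^*(I_t)\ge\min\{w_t,\lambda_{j-1}^*(I_{t-1})\},$$

where $\lambda_0^*=\infty$. The claim follows because $\lambda_{j-1}^{t-1}\le\rho\lambda_{j-1}^*(I_{t-1})$.

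Therefore $\lambda_j^t\ge\max\{\lambda_j^{t-1},\min\{D,\lambda_{j-1}^{t-1}\}\}$ for $j\le i$. The right-hand side is the $j$th largest of the numbers $D,\lambda_1^{t-1},\dots,\lambda_m^{t-1}$. Summing over $j\le i$ gives

$$\sum_{j\le i}\lambda_j^t\ge D+\sum_{j<i}\lambda_j^{t-1},$$

which is (5). $\square$

**Lemma 3.4** *Let $X_0\subset X_1\subset\dots\subset X_m$ be sets of jobs, where $X_i\setminus X_{i-1}$ is a single job of weight $v_i$. If $x_i\ge\max\{\lambda_i^*(X_i),v_i\}$ for $1\le i\le m$, then $w(X_m)\le\rho\sum_ix_i$.*

**Proof.** Let $Z_i$ be the total weight of the $i$ largest jobs of $X_i$. If the new job is among them, then $Z_i\le Z_{i-1}+v_i$. Otherwise $Z_i\le Z_{i-1}+w_{(i)}(X_i)$. By (4), both cases give $Z_i\le Z_{i-1}+x_i$. Hence $Z_i\le x_1+\dots+x_i$.

Fix $y\ge\min_ix_i$. Let $a$ be the first and $z$ the last index $i$ with $x_i\le y$. Divide the jobs of $X_m$ into three classes.

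- The jobs of $X_z$ of weight at most $y$. By Lemma 3.2, they weigh at most $my$.
- The jobs of $X_a$ of weight greater than $y$. By (4) there are at most $a-1$ of them, and they lie in $X_{a-1}$ because $v_a\le y$. They weigh at most $Z_{a-1}\le x_1+\dots+x_{a-1}$.
- The remaining jobs. Each was added at a step $i>a$ with $v_i>y$ or $i>z$. In both cases $x_i>y$, and the job weighs at most $x_i$.

Since $x_1,\dots,x_{a-1}$ also exceed $y$,

$$w(X_m)\le my+\sum_{i:\,x_i>y}x_i\,. \tag{6}$$

Sort the $x_i$ as $y_1\ge\dots\ge y_m$, and put $R_k=w(X_m)-y_1-\dots-y_k$. With $y=y_k$, (6) gives $R_{k-1}\le my_k$, and so $R_k\le(1-1/m)R_{k-1}$. Thus $R_m\le(1-1/m)^m\,w(X_m)$. In view of (1), this is the assertion. $\square$

**Theorem 3.5** *On $m$ identical machines, Algorithm 3.1 completes every job, and $\lambda_j^t\le\rho_m\lambda_j^*(I_t)$ for all $j$ and $t$. Hence $f(\lambda/\rho_m)\le f_{opt}$ for every target function, and the algorithm is $\rho_m$-competitive for every symmetric monotone norm. No online algorithm has any of these guarantees with a smaller factor.*

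**Proof.** Suppose that $E_m^n>0$. Starting from a positive value $E_i^t$ with $i\ge1$, go back in time over the steps at which $E_i$ does not change. Since $E_i^0=0$, we reach a step $t_i$ at which (5) holds. As $\rho\ge1$, it follows that $E_{i-1}^{t_i-1}>0$, and we continue from this value.

Starting from $E_m^n$, this produces $t_1<\dots<t_m$. Put $x_i=\max\{\lambda_i^*(I_{t_i}),w_{t_i}\}$. Adding the $m$ instances of (5), we get

$$0<w(I_{t_1-1})+\sum_{i=1}^m(w_{t_i}-\rho x_i).$$

By Proposition 2.2(ii), Lemma 3.4 applies to $X_i=I_{t_1-1}\cup\{t_1,\dots,t_i\}$, and it gives the opposite inequality. Hence every job is completed.

The bound on $f$ follows from Proposition 2.2(iv). A smaller factor would contradict the lower bound $\rho_m$ for the makespan [6, 15]. $\square$

## 4 Online algorithms for related machines and a general target function

### 4.1 Load plans

The following system is the online counterpart of (2).

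**Definition 4.1** *A load plan is a rule that assigns to the first $t$ jobs a vector $d_1^t\ge\dots\ge d_m^t\ge0$, such that each $d_j^t$ is non-decreasing in $t$ and every set of jobs $X=\{t_1>t_2>\cdots\}$ satisfies*

$$w(X)\le\sum_{j=1}^{\min\{m,|X|\}}s_j\,d_j^{t_j}\,. \tag{7}$$

Suppose that all coordinates of each $d^t$ are equal. Then (7) is the necessary condition of Epstein and Sgall [10] for the makespan, and its sufficiency is the main idea of [8]. We extend that argument to unequal coordinates and to non-preemptive schedules. We write $\mu_j^t=s_jd_j^t$, with $\mu_j^t=0$ for $j>m$.

### 4.2 The algorithms

The preemptive algorithm uses the virtual machines of [9, 8].

**Algorithm 4.2** *On the arrival of job $t$:*

1. *Call $M_j$ free at time $u$ if $u<d_j^t$ and no job is scheduled on it at that time. Let $v_k(u)$ be the speed of the $k$th fastest free machine, or zero if there is none. Put $V_k=\int_0^\infty v_k(u)\,du$.*
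2. *Find $k$ with $V_k\ge w_t>V_{k+1}$, and then $x$ with $\int_0^xv_{k+1}+\int_x^\infty v_k=w_t$.*
3. *Run the job on the $(k+1)$th fastest free machine before time $x$, and on the $k$th fastest from then on. The job waits whenever the required machine does not exist.*

By continuity, Step 2 is possible whenever $V_1\ge w_t$. Each job creates at most $m+1$ new breakpoints on the time axis, so a step takes polynomially many arithmetic operations once $d^t$ is known.

The non-preemptive algorithm is the slowest-fit rule of [1], with growing capacities.

**Algorithm 4.3** *Append job $t$ to the machine $M_j$ of largest index on which the total weight, including $w_t$, is at most $2\mu_j^t$.*

### 4.3 Analysis

**Theorem 4.4** *For every load plan, Algorithm 4.2 schedules all jobs, and its loads after $t$ jobs are at most $d^t$.*

**Proof.** Let $P_k=V_1+\dots+V_k$, for all $k\ge1$. We examine the two ways in which $P_k$ changes.

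First, suppose that job $t$ is scheduled with index $k$ in Step 2. Then $V_k$ and $V_{k+1}$ are replaced by the single entry $V_k+V_{k+1}-w_t$, and the later entries move up by one place. Thus $P_i$ is unchanged for $i<k$, and it becomes $P_{i+1}-w_t$ for $i\ge k$.

Second, raising the plan from $d$ to $d'$ increases $P_k$ by at least $\sum_{j\le\min\{k,m\}}s_j(d_j'-d_j)$. To see this, fix a time $u$. Both vectors are sorted, so the machines with $d_j\le u<d_j'$ form a block $M_{a+1},\dots,M_b$, and all previously free machines are among $M_1,\dots,M_a$. If $k>a$, the previously free machines and the new ones of index at most $k$ number at most $k$ altogether. The sum of the $k$ largest free speeds therefore grows by at least the sum of these new speeds. If $k\le a$, we need only that the sum does not decrease. Integration over $u$ proves the claim.

Let $P_k^t$ be the value in Step 1 for job $t$. We show that for all $k$ and $t$ there is a set $X=\{t_{k+1}>t_{k+2}>\cdots\}\subseteq I_{t-1}$, possibly empty, such that

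$$P_k^t\ge\sum_{j=1}^k\mu_j^t+\sum_{j=k+1}^{k+|X|}\mu_j^{t_j}-w(X). \tag{8}$$

For $t=1$, take $X=\emptyset$ and raise the plan from zero.

Assume (8) for $t$. The case $k=1$, together with (7) for $X\cup\{t\}$, gives $V_1\ge w_t$. Hence job $t$ is scheduled. If this leaves $P_k$ unchanged, keep the set for $k$. Otherwise $P_k$ becomes $P_{k+1}^t-w_t$, and we take the set for $k+1$ together with $t_{k+1}=t$. In both cases the new value of $P_k$ satisfies (8) with the chosen set. Raising the plan to $d^{t+1}$ then gives (8) for $t+1$. $\square$

**Theorem 4.5** *For every load plan, Algorithm 4.3 schedules all jobs without preemptions, and its loads after $t$ jobs are at most $2d^t$.*

**Proof.** Suppose that job $n$ is the first that fits nowhere. Put $X_0=\{n\}$. For $j=1,2,\dots$, as long as $j\le\min\{m,|X_{j-1}|\}$, define the following. Let $t_j$ be the $j$th latest job of $X_{j-1}$, let $A_j$ be the set of jobs assigned to $M_j$ before job $t_j$, and put $X_j=X_{j-1}\cup A_j$.

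Job $t_j$ is either job $n$ or a job assigned to a machine of index less than $j$. In both cases it did not fit on $M_j$, so

$$w_{t_j}+w(A_j)>2\mu_j^{t_j}. \tag{9}$$

Let $k$ be the last step and $X=X_k$. Then $k=\min\{m,|X|\}$. Since $A_j$ contains only jobs earlier than $t_j$, the jobs $t_1>\dots>t_k$ are the $k$ latest jobs of $X$. The sets $A_j$ are disjoint subsets of $X$. Summing (9) therefore gives $2w(X)>2\sum_{j\le k}\mu_j^{t_j}$, contrary to (7). $\square$

Restricting attention to load plans costs at most a factor 2 in the loads.

**Theorem 4.6** *Let $\lambda^t$ be the sorted loads of a randomized preemptive online algorithm after $t$ jobs, and assume that their expectations are finite. Then $d^t=2\,\mathbb E\lambda^t$ is a load plan. Hence there are deterministic online algorithms, a preemptive one with loads $\lambda'$ and a non-preemptive one with loads $\lambda''$, such that for every sequence and every target function,*

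$$f(\lambda'/2)\le\mathbb Ef(\lambda),\qquad f(\lambda''/4)\le\mathbb Ef(\lambda).$$

**Proof.** The vectors $d^t$ are sorted, non-decreasing in $t$, and determined by the first $t$ jobs. To verify (7), fix the random choices, a set $X=\{t_1>t_2>\cdots\}$ and a time $u$. Put $\ell=\min\{m,|X|\}$. The indices $j\le\ell$ with $\lambda_j^{t_j}>u$ form a prefix $\{1,\dots,k\}$.

If $k=\ell$, at most $k$ jobs of $X$ run at time $u$. Otherwise $\lambda_{k+1}^{t_{k+1}}\le u$, so at most $k$ of the jobs $t_{k+1},t_{k+2},\dots$ run at that time. In both cases at most $2k$ jobs of $X$ are running, at a total rate of at most $2(s_1+\dots+s_k)$.

Integration over $u$ gives $w(X)\le2\sum_{j\le\ell}s_j\lambda_j^{t_j}$, and taking expectations gives (7). The last statement follows from Theorems 4.4 and 4.5 and Jensen's inequality. $\square$

**Comment.** Theorem 4.6 makes no claim about running time. The plans of the next section are given by explicit formulas.

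## 5 Examples of target functions

### 5.1 The $\ell_p$-norm

For $p=1$ it is optimal to put every job on $M_1$. We therefore assume $1<p\le\infty$ and use the notation of Section 2.

#### 5.1.1 An $e$-competitive plan

The averaging over geometric scales in the next lemma is the calculation that underlies randomized doubling [4, 9]. We apply it along the axis of the cumulative quantities $C_k$.

**Lemma 5.1** *List the jobs of a set $X$ in any order, and let $X_j$ be obtained by deleting the first $j-1$ of them (so $X_j=\emptyset$ if $j>|X|$). For every $B>1$,*

$$w(X)\ln B\le\sum_{j=1}^m\int_{C_{j-1}}^{C_j}\Phi_{X_j}(B\sigma)\,\frac{d\sigma}\sigma\,. \tag{10}$$

**Proof.** Let $G$ be the piecewise linear function with nodes $C_0,\dots,C_m$, defined as follows. For $k<m$, $G(C_k)$ is the weight of the first $k$ listed jobs, or of all of them if there are fewer. On $[C_m,\infty)$, $G=w(X)$.

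For every $k$ we have $G(C_k)-G(C_{j-1})\le W_k(X_j)$. By concavity, $\Phi_{X_j}\ge G-G(C_{j-1})$ everywhere. Hence

$$\Phi_{X_j}(B\sigma)\ge G(B\sigma)-G(\sigma),\qquad \sigma\in[C_{j-1},C_j].$$

The last difference vanishes for $\sigma\ge C_m$. The right-hand side of (10) is therefore at least

$$\int_0^\infty\frac{G(B\sigma)-G(\sigma)}\sigma\,d\sigma=\int_0^\infty G'(x)\int_{x/B}^x\frac{d\sigma}\sigma\,dx=w(X)\ln B.\qquad\square$$

**Theorem 5.2** *For all speeds and every $1\le p\le\infty$, there is a deterministic preemptive online algorithm that is $e$-competitive for the $\ell_p$-norm. There is also a deterministic non-preemptive online algorithm that is $2e$-competitive against the preemptive optimum.*

**Proof.** Put $B=e^q$, and define

$$\psi_t(\sigma)=\frac{\Phi_{I_t}(B\sigma)}{q\,\sigma}\,,\qquad d_j^t=\frac1{s_j}\int_{C_{j-1}}^{C_j}\psi_t(\sigma)\,d\sigma. \tag{11}$$

Thus $d_j^t$ is $s_j^{q-1}$ times the average of $\psi_t$ over $(C_{j-1},C_j)$. Since $\Phi_{I_t}$ is concave and vanishes at 0, the function $\psi_t$ is non-increasing. Hence $d^t$ is sorted. It is non-decreasing in $t$ by Proposition 2.2(ii).

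To verify (7), apply Lemma 5.1 with $X$ listed from the latest job to the earliest. Then $X_j\subseteq I_{t_j}$ for $j\le|X|$, and $\ln B=q$, so (10) implies (7). Hence (11) is a load plan.

It remains to bound its norm. Let $p<\infty$. Hardy's inequality [12, Theorem 327] states that

$$\int_0^\infty\Big(\frac1x\int_0^xg\Big)^pdx\le q^p\int_0^\infty g^p\qquad\text{for }g\ge0.$$

Write $\Phi=\Phi_{I_t}$. Jensen's inequality, the substitution $x=B\sigma$, and Hardy's inequality give

$$\|d^t\|_p^p\le\int_0^\infty\psi_t^p=\frac{B^{p-1}}{q^p}\int_0^\infty\Big(\frac{\Phi(x)}x\Big)^pdx\le B^{p-1}\int_0^\infty(\Phi')^p.$$

Now $B^{p-1}=e^{q(p-1)}=e^p$. By Proposition 2.2(iii), $\|d^t\|_p\le e f_{opt}$. For $p=\infty$ we have $q=1$ and $\psi_t\le e\theta_1=ef_{opt}$. Theorems 4.4 and 4.5 complete the proof. $\square$

#### 5.1.2 A guarantee for every machine

At a slightly larger constant, a multiple of the optimal vector is itself a load plan.

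**Theorem 5.3** *For all speeds and every $1<p\le\infty$, the vectors $3.35\,\lambda^*(I_t)$ form a load plan. Hence a deterministic preemptive online algorithm keeps $\lambda_j\le3.35\,\lambda_j^*(I_t)$ for all $j$ and $t$.*

**Proof.** By Proposition 2.2(ii), only (7) needs proof. List $X=\{t_1>t_2>\cdots\}$ by non-increasing weight, and define $X_j$ as in Lemma 5.1. For $j\le|X|$, the set $I_{t_j}$ contains $|X|-j+1$ jobs of $X$. It can therefore be obtained from $X_j$ by enlarging and adding jobs, so $\theta_j(I_{t_j})\ge\theta_j(X_j)$.

Substitute the identity

$$\Phi_I(x)=\int_0^\infty\min\{x,C_{b_I(y)}\}\,dy$$

into (10), and consider the contribution of a fixed $y$. The numbers $b_j=b_{X_j}(y)$ are non-increasing in $j$. Hence the indices with $b_j\ge j$, which are those with $\theta_j(X_j)>y$, form a prefix $\{1,\dots,k\}$. These indices contribute at most $BC_k$.

If $k<m$, then $b:=b_{k+1}\le k$. By Proposition 2.2(i) and the monotonicity of $c_j$, the set $X_{k+1}$ satisfies

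$$W_{b+i}-W_b\le y(C_{b+i}-C_b)\le yC_i\,,\qquad 0\le i\le m-b.$$

After its $b$ largest jobs are deleted, we therefore have $W_i\le yC_i$ for all $i$. Consequently $b_j=0$ for $j>2k$. The indices $k<j\le\min\{2k,m\}$ have $b_j\le k$. They contribute at most $C_k\ln2$, because $C_{\min\{2k,m\}}\le2C_k$.

Integration over $y$ gives

$$w(X)\ln B\le(B+\ln2)\sum_jc_j\theta_j(X_j).$$

Since $c_j\theta_j=s_j\lambda_j^*$, and $(B+\ln2)/\ln B<3.35$ for $B=10/3$, this proves (7). $\square$

#### 5.1.3 A lower bound

We use widely separated speeds to imitate the hierarchical servers of Bar-Noy, Freund and Naor [3], in whose model the constant $e$ also arises.

**Theorem 5.4** *Let $1<p<\infty$ and $r<e/(ep)^{1/p}$. For some set of related machines, no randomized preemptive online algorithm is $r$-competitive for the $\ell_p$-norm.*

**Proof.** Assume that an $r$-competitive algorithm exists for every set of machines. Fix $a>1$, an integer $N\ge2$, and $\delta>0$.

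*The instance.* There are $N$ groups of machines. Put $\kappa_g=(a-1)a^{-g-1}$ for $g<N$, and $\kappa_N=a^{-N}$. Group $g$ has $n_g$ machines of speed $\beta_g=(\kappa_g/n_g)^{1/q}$. Let $m_g=n_g+\dots+n_N$. Take $n_N=1$, and choose $n_{N-1},\dots,n_1$ in turn so large that

$$\beta_g<\beta_{g+1},\qquad \beta_g\,m_{g+1}^{1/q}\le\delta.$$

Then $m=m_1$ and $C_{m_g}=a^{-g}$. The jobs arrive in phases $1,\dots,N$. Phase $g$ consists of $m_g$ jobs of weight $1/m_g$.

*The optimum after phase $t$.* Put $\tau=a^{-t-1}$ and

$$\varphi(\sigma)=\frac1{\ln a}\min\Big\{\frac1{e\tau},\frac1\sigma\Big\},\qquad \lambda_j=\frac1{s_j}\int_{C_{j-1}}^{C_j}\varphi\,.$$

These loads are sorted, and $F(k)=\sum_{j\le k}s_j\lambda_j$ is concave and non-decreasing. Extend $F$ as a constant beyond $m$. Since $\int_0^\sigma\varphi\ge\ln(\sigma/\tau)/\ln a$, we have $F(m_g)\ge t-g+1$ for $g\le t$.

The weight of the $k$ largest jobs is piecewise linear in $k$. Its breakpoints are $k=m_g+\dots+m_t\ge m_g$, where its value is $t-g+1$. Hence $F$ dominates it. Also $F(m)\ge t$, so (2) holds. By Proposition 2.1 and Jensen's inequality,

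$$f_{opt}^{\,p}\le\int_0^\infty\varphi^p=\frac{q\,e^{1-p}\,a^{(t+1)(p-1)}}{(\ln a)^p}\,. \tag{12}$$

*The online schedule.* Let $x_g$ be the expected weight on group $g$ at the end of phase $g$, and let $\lambda$ now denote the final online loads.

By the argument for (2), the total running time of the $m_h$ jobs of phase $h$ is at most the sum of the $m_h$ largest loads. This sum is at most $m_h^{1/q}\|\lambda\|_p$. Hence phase $h$ places weight at most $\delta\|\lambda\|_p$ on the groups $g<h$. The bound (12) does not depend on $\delta$, so for sufficiently small $\delta$,

$$x_1+\dots+x_N\ge N-1. \tag{13}$$

By Hölder's inequality, if group $g$ carries weight $z$, then the $p$th powers of its loads sum to at least $z^p\kappa_g^{1-p}$. Convexity of the norm now shows that $\sum_{g\le t}x_g^p\kappa_g^{1-p}$ is at most $r^p$ times the right-hand side of (12). In particular, all $x_g$ are bounded independently of $N$. Moreover, for $t<N$,

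$$\sum_{g\le t}x_g^p\,a^{-(t-g)(p-1)}\le K:=\frac{r^p\,q\,e^{1-p}(a-1)^{p-1}}{(\ln a)^p}\,.$$

Summing over $t<N$ and using the boundedness of the $x_g$, we obtain

$$\sum_{g<N}x_g^p-O(1)\le NK(1-a^{1-p}),$$

where the implied constant is independent of $N$. By (13) and the inequality $x^p\ge1+p(x-1)$, the left-hand side is at least $N-O(1)$.

Letting $N\to\infty$ gives $K(1-a^{1-p})\ge1$. Letting $a\downarrow1$ then gives $r^pq(p-1)e^{1-p}\ge1$. Since $q(p-1)=p$, this means $r\ge e/(ep)^{1/p}$, a contradiction. $\square$

### 5.2 The makespan

For $p=\infty$, Theorem 5.2 gives the non-preemptive ratio $2e\approx5.437$. A direct comparison with the non-preemptive optimum does better.

Put $S_k=s_1+\dots+s_k$ and $s_{m+1}=0$. Let $T_t$ be the smallest $T$ for which

$$w\big(\{i\le t:\ w_i>Ts_{k+1}\}\big)\le TS_k\,,\qquad0\le k\le m. \tag{14}$$

Every $T\ge T_t$ satisfies (14). The optimal non-preemptive makespan also satisfies it, so it is at least $T_t$. The numbers $T_t$ are positive and non-decreasing.

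**Theorem 5.5** *Let $B=1.85$ and $\gamma=B+B/\ln B<4.86$. Assign each job $t$ to the machine of largest index on which it would finish by time $\gamma T_t$. This is always possible. Hence the rule is $\gamma$-competitive for the makespan against the non-preemptive optimum.*

**Proof.** Call job $t$ *small for $M_j$* if $w_t\le BT_ts_j$. Suppose that job $n$ is the first that fits nowhere, and put $X_0=\{n\}$.

For $j=1,\dots,m$, let $t_j$ be the latest job of $X_{j-1}$ that is small for $M_j$. Put $y_j=T_{t_j}$, and let $A_j$ be the set of jobs assigned to $M_j$ before $t_j$. If $X_{j-1}$ contains no job that is small for $M_j$, put $y_j=0$ and $A_j=\emptyset$. Let $X_j=X_{j-1}\cup A_j$.

Whenever $t_j$ exists, it did not fit on $M_j$. Hence $w(A_j)\ge(\gamma-B)s_jy_j$ for all $j$. Counting job $n$ as well, we get

$$w(X_m)>\frac B{\ln B}\sum_js_jy_j\,. \tag{15}$$

The sequence $y_j$ is non-increasing. Indeed, $t_{j+1}$ either belongs to $A_j$, or belongs to $X_{j-1}$ and is small for $M_j$.

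Fix $y>0$, and let $k=k(y)$ be the number of indices with $y_j>y$. Consider the jobs $t\in X_m$ with $y<T_t\le By$. None of them lies in a set $A_j$ with $j>k$, so they all lie in $X_k$. If $k<m$, none of them is small for $M_{k+1}$, since $y_{k+1}\le y$. In all cases, therefore, their weights exceed $Bys_{k+1}$. Apply (14) to the latest of them, with $T=By$. It shows that their total weight is at most $ByS_k$.

Integrate this bound against $dy/y$. Job $t$ is counted for $y\in[T_t/B,T_t)$, so

$$w(X_m)\ln B\le B\int_0^\infty S_{k(y)}\,dy=B\sum_js_jy_j\,.$$

This contradicts (15). $\square$
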